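\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Polyadic decompositions of pure quaternion arrays:\\ asymptotic rank and degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

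\begin{document}
\maketitle

\begin{abstract}
Color data are commonly stored as pure quaternion arrays, which use three of the four real channels. We determine the rank of such arrays, to leading order, for a range of large third-order formats whose sides have bounded ratios. For the quaternion canonical polyadic decomposition (Q-CPD), whose central factor is real, almost every pure $n\times K\times n$ array has rank
\[
(1+o(1))\min\Big\{\frac{4Kn^2}{8n+K},\ \frac{3Kn^2}{4n+K}\Big\}.
\]
For $K\le 8n$ this is asymptotically the largest rank of any quaternion array of that size, so the empty channel saves nothing to leading order. It also saves nothing when all three factors are quaternion-valued, in any multiplication order, provided the sides satisfy the triangle inequalities. In contrast, every pure $n\times K\times n$ array is a limit of Q-CPDs with only $(1+o(1))\,3Kn^2/(6n+K)$ terms. Hence, on an interval of $\Theta(n^2)$ ranks, almost every pure array has no best Q-CPD approximation. The lower bounds follow from a dimension estimate that is uniform in the number of terms.
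\end{abstract}

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\toprule
Notation & Description\\
\midrule
$\HH$, $\im\HH$ & quaternions, pure quaternions\\
$N$ & largest of the sides $N_1,N_2,N_3$\\
$\cP$ & real space of pure arrays of size $N_1\times N_2\times N_3$\\
$\cS_F$ & arrays having a Q-CPD with $F$ terms\\
$\cS_F^\pi$ & the same with three quaternion factors, multiplied in the order $\pi$\\
$R_u$ & $uN_1N_2N_3/(uN_1+N_2+uN_3)$, for $u=1,3,4$\\
$h(x\mid y)$ & cost (transcendence degree) of $x$ given $y$\\
$\circ$, $\otimes$, $\be_i$ & outer product, Kronecker product, standard basis vector\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab}
\end{table}

\section{Introduction}

The three imaginary parts of a quaternion can hold the red, green and blue values of a pixel. A color video then becomes a third-order array of pure quaternions, and this encoding motivates much of the work on quaternion low-rank models \cite{FLMZ,Miao,Song}. Flamant, Luciani, Miron and Zniyed \cite{FLMZ} gave quaternion arrays a multilinear meaning and derived from it the quaternion canonical polyadic decomposition (Q-CPD)
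\begin{equation}\label{eq:cpd}
\cT_{ijk}=\sum_{f=1}^F a_{if}\,b_{jf}\,c_{kf},\qquad a_{if},c_{kf}\in\HH,\quad b_{jf}\in\RR .
\end{equation}
Miao, Tang, Ng, Han and Kou \cite{Miao} allow the central factor to be quaternion-valued too, consider the six multiplication orders, and apply the resulting models to color video. Ranks with three quaternion factors were bounded earlier, for sides at most three, in \cite{Liang}.

These models have four channels and the data have three. Counting parameters suggests that a pure array should need three quarters as many terms as a general one, and we know of no better lower bound for large formats. There are two difficulties. Pure arrays form a null set, so results on general quaternion arrays need not apply to them. Moreover, the equations that cancel the real part need not be independent. They hold identically, for instance, if the $a_{if}$ are real and the $c_{kf}$ are pure.

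A related question concerns the least squares problem for which the algorithms of \cite{FLMZ} are designed. For complex tensors a best low-rank approximation exists almost everywhere \cite{QML}. For real tensors it can fail to exist on a set of positive volume, already at rank two \cite{dSL}. Neither result describes quaternion factors fitted to pure data.

This paper makes three contributions, all for formats whose sides have bounded ratios.
\emph{(i)} We bound the dimension of the set of pure arrays of rank at most $F$, uniformly in $F$ (Theorem~\ref{thm:dim}). Up to lower-order terms, at most three quarters of the parameters of the model are effective. For the Q-CPD this conclusion holds when
\begin{equation}\label{eq:range}
|N_1-N_3|\le N_2\le 12\min(N_1,N_3)-4\max(N_1,N_3).
\end{equation}
With three quaternion factors it holds when the sides satisfy the triangle inequalities.
\emph{(ii)} In these formats, almost every pure array has, asymptotically, the largest rank that any quaternion array can have (Theorem~\ref{thm:rank}). For the Q-CPD with $N_1=N_3$ we also find the rank beyond \eqref{eq:range}. It changes regime at $N_2=8N_1$.
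\emph{(iii)} In the same Q-CPD formats, the border rank of every pure array is smaller than this rank by a constant factor. Between the two values, the approximation problem has no solution for almost every pure array (Theorem~\ref{thm:deg}).

For $n\times n\times n$ arrays the leading terms are as follows.
\begin{center}
\begin{tabular}{l|ccc}
\toprule
 & parameter count & rank of almost & border rank of\\
 & for pure arrays & every pure array & every pure array\\
\midrule
Q-CPD & $n^2/3$ & $4n^2/9$ & at most $3n^2/7$\\
three quaternion factors & $n^2/4$ & $n^2/3$ & not studied\\
\bottomrule
\end{tabular}
\end{center}

Several earlier ideas enter the proofs. We measure dimensions by transcendence degree, with the vocabulary that Li \cite{Li} uses for generic direct sums. Lemma~\ref{lem:dual} is a version of the double count behind the symmetry of geometric rank \cite{KMZ}. Tangent spaces to rank loci were used to compress tensors in \cite{CM}, and the block identities in Lemma~\ref{lem:tangent} are local versions of those of Flanders \cite{Flanders}. The main new ingredients are Lemma~\ref{lem:second}, which extracts a sharp parameter count from these identities, and the procedure of Section~\ref{sub:proof}, which combines such counts over all terms. The upper bounds adapt the regular decompositions of zero of Buczy\'nski and Micha{\l}ek \cite{BM}, who proved that the maximal rank of real or complex $n\times n\times n$ tensors is $n^2/3+O(n^{3/2})$. They also use Strassen's grouping of slices in pairs \cite{Strassen}.

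Section~\ref{sec:prelim} fixes the definitions and the counting rules. Section~\ref{sec:dim} proves the dimension bound, and Section~\ref{sec:zero} constructs decompositions. The two are combined in Section~\ref{sec:rank}. Open questions are collected in Section~\ref{sec:conclusion}, and the appendix contains the proof of Lemma~\ref{lem:second}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Lambda\ge1$ is fixed and we assume
\begin{equation}\label{eq:ratio}
N:=\max_i N_i\le\Lambda\min_i N_i .
\end{equation}
Constants in $O(\cdot)$ depend only on $\Lambda$. Estimates containing such constants are trivial for bounded $N$, so $N$ is taken large in the proofs. Table~\ref{tab} lists the main symbols.

\subsection{Polyadic models}

Let $\cP=(\im\HH)^{N_1\times N_2\times N_3}$, a real space of dimension $3N_1N_2N_3$. ``Almost every'' refers to Lebesgue measure on the linear space under discussion. We write $\llbracket A,B,C\rrbracket$ for the array with entries $\sum_f a_{if}b_{jf}c_{kf}$, and $a_f,b_f,c_f$ for the columns of the factor matrices.

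\begin{definition}[Ranks]
Let $\cS_F$ be the set of arrays of the form \eqref{eq:cpd}. For a fixed order $\pi$ of the three modes, let $\cS_F^\pi$ be the set obtained when all three factors are quaternion-valued and are multiplied in the order $\pi$. Then $\rank\cT$ and $\rank_\pi\cT$ are the least $F$ with $\cT\in\cS_F$ and $\cT\in\cS_F^\pi$, respectively. The border rank of $\cT$ is the least $F$ such that $\cT$ lies in the Euclidean closure $\overline{\cS_F}$.
\end{definition}

These sets are semialgebraic and invariant under real scaling. A real matrix applied along one mode acts on the corresponding factor matrix, and it preserves purity.

\subsection{Quaternion matrices}

We use only the ordinary matrix product. The rank $\rho$ of $M\in\HH^{m\times n}$ is the dimension of the right span of its columns, which equals that of the left span of its rows; see \cite{Zhang}. The following facts come from Gaussian elimination. The matrix $M$ has an invertible $\rho\times\rho$ submatrix, and $PMQ=\operatorname{diag}(I_\rho,0)$ for some invertible $P,Q$. If $M_{11}$ is an invertible $\rho\times\rho$ block, then
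\begin{equation}\label{eq:schur}
\rank\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}\le\rho
\quad\Longleftrightarrow\quad M_{22}=M_{21}M_{11}^{-1}M_{12}.
\end{equation}
As a real linear map on $\HH^n$, $M$ has rank $4\rho$. Thus a bound on the rank is expressed by polynomial equations with rational coefficients in the real components. The restriction of this map to $\RR^n$ has rank at least $\rho$, because right independent columns are independent over $\RR$.

\subsection{Counting parameters}

For finite tuples $x,y$ of real numbers, the \emph{cost} $h(x\mid y)$ is the transcendence degree of $\mathbb Q(x,y)$ over $\mathbb Q(y)$. We write $h(x)$ when $y$ is empty. A quaternion stands for its four components. We use four standard rules.
\begin{enumerate}
\item[(C1)] $h(x,y\mid z)=h(x\mid z)+h(y\mid x,z)$, and further conditioning cannot increase a cost.
\item[(C2)] If $x\in\RR^p$ solves a linear system of rank $w$ whose coefficients and right-hand side are algebraic over $\mathbb Q(y)$, then $h(x\mid y)\le p-w$. Some solution attains equality.
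\item[(C3)] A semialgebraic set of dimension $s$ contains a point of cost at least $s$.
\item[(C4)] If $h(x\mid y)=s$, there is a smooth $s$-dimensional manifold through $x$ whose points satisfy every polynomial equation over $\mathbb Q(y)$ that $x$ satisfies.
\end{enumerate}
For (C3), some coordinate projection of the set to $\RR^s$ has nonempty interior \cite{BCR}, and so contains an algebraically independent tuple. Rule (C4) is the implicit function theorem at the generic point of a variety, which is nonsingular in characteristic zero.

By (C1), we may bound $h(x)$ by \emph{revealing} any data in stages until $x$ is determined, and adding the conditional costs. A quantity is \emph{known} if it is algebraic over the data revealed so far. A subspace is revealed by revealing a basis. Discrete choices, such as index sets, cost nothing.

\section{Dimension of the pure arrays of a given rank}\label{sec:dim}

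\subsection{Statement and first reduction}

\begin{theorem}[Dimension bound]\label{thm:dim}
Assume \eqref{eq:ratio}, and let $F\ge1$ be arbitrary.
\begin{enumerate}
\item If $N_2\ge|N_1-N_3|$, then $\dim(\cP\cap\cS_F)\le F\big(\mu+O(N^{5/6})\big)$, where
\[
\mu=\max\Big\{\tfrac34(4N_1+N_2+4N_3),\ N_2+4\max(N_1,N_3)\Big\}.
\]
\item If each side is at most the sum of the other two, then for every order $\pi$,
\[
\dim(\cP\cap\cS_F^\pi)\le F\big(3(N_1+N_2+N_3)+O(N^{5/6})\big).
\]
\end{enumerate}
\end{theorem}

We treat both models together. In the rest of this section and in the appendix, $(m,K,n)$ is a permutation of $(N_1,N_2,N_3)$ with
\begin{equation}\label{eq:mKn}
m\le n\le m+K .
\end{equation}
The factors are $A\in\HH^{m\times r}$, $C\in\HH^{n\times r}$ and a $K\times r$ matrix $B$. We put $e=1$ if $B$ is required to be real, and $e=4$ if it may be quaternion-valued. Set
\begin{equation}\label{eq:par}
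d=4m+eK+4n,\qquad \mu=\max\{\tfrac34d,\ eK+4n\},\qquad
\sigma_0=\frac{3mn}{\mu},\qquad \sigma=\lceil\sigma_0\rceil .
\end{equation}
All four numbers are of order $N$. For a subspace $S\subset\RR^K$, let $S_\HH$ be the set of quaternion vectors whose four components lie in $S$.

\begin{definition}[Spread matrix]
The matrix $B$ is \emph{spread} if, for every subspace $S\subset\RR^K$, at most $\sigma\dim S$ of its columns lie in $S_\HH$. In particular $r\le\sigma K$.
\end{definition}

\begin{proposition}[Cost of factors with a pure product]\label{prop:main}
If $B$ is spread and $\re\llbracket A,B,C\rrbracket=0$, then $h(A,B,C)\le r\big(\mu+O(N^{5/6})\big)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:dim} from Proposition~\ref{prop:main}]
We have $\re(abc)=\re(bca)=\re(\bar c\,\bar b\,\bar a)$, and conjugation does not change costs. The proposition therefore applies to any multiplication order, with the roles of the modes assigned freely.

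For part 1 take $e=1$ and $K=N_2$. For part 2 take $e=4$ and let $K$ be the smallest side. Then \eqref{eq:mKn} holds and $K+n\le 2K+m\le3m$, so that $\mu=\frac34d=3(m+K+n)$.

Let $\cT$ be a pure array with a decomposition into $F$ terms, and let $b_f$ be the factors in the mode of size $K$. Write $\nu(S)$ for the number of $f$ with $b_f\in S_\HH$. Choose $S$ maximizing $\nu(S)-\sigma\dim S$. Comparison with the zero subspace gives $\nu(S)\ge\sigma\dim S$.

Apply the orthogonal projector with kernel $S$ along this mode. The result is a pure array $\cT'$ with a decomposition into $r=F-\nu(S)$ terms. The projected factor matrix is spread: if $S'_\HH$ contained more than $\sigma\dim S'$ of its columns, $S+S'$ would contradict the choice of $S$. Hence $h(\cT')\le r(\mu+O(N^{5/6}))$.

Once $S$ is revealed, $\cT-\cT'$ lies in a known real space of dimension $3mn\dim S$. Therefore
\[
h(\cT)\le h(\cT')+(3mn+K)\dim S\le h(\cT')+\nu(S)\big(\mu+O(1)\big)\le F\big(\mu+O(N^{5/6})\big).
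\]
Rule (C3) finishes the proof.
\end{proof}

\subsection{A real dual array}

For a real array $\cH\in\RR^{m\times K\times n}$ and $b\in\HH^K$, write
\[
H(b)=\sum_{j=1}^K \cH_{:j:}\,b_j\in\HH^{m\times n}.
\]
If $b$ is real, we call the real matrix $H(b)$ a \emph{slice}. The next lemma stores the dependencies among the equations $\re\llbracket A,B,C\rrbracket=0$ in one such array.

\begin{lemma}[Dual array]\label{lem:dual}
If $\re\llbracket A,B,C\rrbracket=0$, there is a real array $\cH$ such that, with $\rho_f=\rank H(b_f)$,
\begin{equation}\label{eq:dual}
h(A,B,C)\le h(\cH)-mKn+\sum_{f=1}^r\big(4m+4n-4\rho_f+h(b_f\mid\cH)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be the rank of the real linear map
\[
\Theta:\RR^{m\times K}\to\HH^r,\qquad x\mapsto\Big(\sum_{i,j}x_{ij}a_{if}b_{jf}\Big)_{f=1}^r .
\]
Each row of $C$ is orthogonal to the image of $\Theta$ for the nondegenerate real form $\re\sum_f y_fz_f$. Hence $h(C\mid A,B)\le n(4r-w)$.

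By (C2) we can choose $\cH$ with all $\cH_{::k}\in\ker\Theta$ and $h(\cH\mid A,B)=n(mK-w)$. Then
\[
h(A,B,C)\le h(A,B,\cH)+4nr-mKn .
\]
By construction $a_f^{\sf T}H(b_f)=0$, so $h(a_f\mid b_f,\cH)\le4(m-\rho_f)$. Revealing $\cH$, then $B$, then $A$ gives \eqref{eq:dual}.
\end{proof}

If the ranks $\rho_f$ are large, \eqref{eq:dual} already gives what we need. Otherwise we must show that $\cH$ is cheap, or that it constrains the $b_f$.

\subsection{Two ways to reveal slices}

The first way uses a single vector $b$.

\begin{lemma}[Slices along a column]\label{lem:column}
Suppose that a basis of $S\subset\RR^K$ and the corresponding slices are known. Let $b\notin S_\HH$ and $\rho=\rank H(b)$. There are $k$ real vectors, $1\le k\le4$, independent modulo $S$, which can be revealed together with their slices at cost at most
\[
k\big(mn-(m-\rho)(n-\rho)\big)+4K .
\]
\end{lemma}

\begin{proof}
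Reveal $b$. A rank factorization of its components modulo $S$ gives $b=b'+\sum_{l=1}^k v_lq_l$. Here $b'\in S_\HH$, the real vectors $v_l$ are independent modulo $S$, the $q_l\in\HH$ are independent over $\RR$, and all these data are known. In the identity
\[
H(b)=H(b')+\sum_l H(v_l)q_l
\]
the matrix $H(b')$ is known. Choose an invertible $\rho\times\rho$ submatrix of $H(b)$, and reveal the corresponding $\rho$ full rows and $\rho$ full columns of every $H(v_l)$. By \eqref{eq:schur}, all of $H(b)$ is then known. Since the $q_l$ are independent, so is each $H(v_l)$.
\end{proof}

The cost per slice here is $\rho(m+n-\rho)$. The next lemma lowers it to about $\rho n$ when many slices satisfy a second-order condition. It is proved in the appendix.

\begin{lemma}[Second-order count]\label{lem:second}
Let $k\le K$ and $0\le\rho\le m$. Let $X:\RR^k\to\RR^{m\times n}$ be linear, and let $P,Q$ be invertible quaternion matrices such that
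\[
PX(x)Q=\begin{bmatrix}*&V(x)\\U(x)&0\end{bmatrix}\quad\text{for all }x,
\]
where the upper left block is $\rho\times\rho$. Suppose that the matrices
\[
\Gamma(x,y)=U(x)V(y)+U(y)V(x),\qquad x,y\in\RR^k,
\]
span a real space of dimension at most $4K$. Then $h(X)\le k\rho n+O(N^{8/3})$.
\end{lemma}

The second way uses the directions in which $b$ can move while $\cH$ stays fixed.

\begin{lemma}[Slices along a tangent space]\label{lem:tangent}
For each $f$ there is a subspace $L_f\subset\RR^K$, of codimension $\kappa_f$, with the following properties.
\begin{enumerate}
\item $h(b_f\mid\cH)\le eK-\kappa_f$.
\item Any $k\le K$ vectors of $L_f$, together with their slices, cost at most $k\rho_fn+O(N^{8/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=h(b_f\mid\cH)$. By (C4), there is an $s$-dimensional manifold through $b_f$ on which $\rank H(b)\le\rho_f$. Let $W$ be its tangent space at $b_f$, and put $L_f=W\cap\RR^K$. The ambient space has real dimension $eK$, so $\dim L_f\ge s+K-eK$. This is property 1.

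Choose a local parametrization $\beta$ of the manifold by $W$, with $\beta(0)=b_f$ and with differential equal to the inclusion at $0$. Choose $P,Q$ with $PH(b_f)Q=\operatorname{diag}(I_{\rho_f},0)$. Near $0$, the blocks $M_{ij}$ of $PH(\beta(\cdot))Q$ satisfy the identity in \eqref{eq:schur}. Differentiating it at $0$ along $v,v'\in L_f$ gives
\[
\partial_vM_{22}=0,\qquad
\partial_v\partial_{v'}M_{22}=\partial_vM_{21}\,\partial_{v'}M_{12}+\partial_{v'}M_{21}\,\partial_vM_{12}.
\]
The matrices $\partial_vM_{ij}$ are the blocks of $PH(v)Q$. The left side of the second identity is the lower right block of $PH(\partial_v\partial_{v'}\beta)Q$. It therefore lies in a fixed linear image of $\HH^K$, which has real dimension at most $4K$.

Thus Lemma~\ref{lem:second} applies to $X(x)=H(\sum_i x_iv_i)$ for any $v_1,\dots,v_k\in L_f$. The vectors themselves cost at most $K^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sub:proof}

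Put
\[
g=d-\mu=\min\{d/4,\,4m\},\qquad \psi(\rho)=\sigma_0(g-4\rho).
\]
We first compare $\psi$ with what each way of revealing a slice saves.

\begin{lemma}\label{lem:num}
For $0\le\rho\le m$,
\[
\psi(\rho)\le(m-\rho)n
\qquad\text{and}\qquad
\psi(\rho)\le(m-\rho)(n-\rho)+\sigma_0K/2 .
\]
\end{lemma}

\begin{proof}
The first inequality is affine in $\rho$. It holds at $0$ because $3g\le\mu$, and at $m$ because $g\le4m$.

For the second, suppose first that $g=d/4$. Then $\sigma_0=mn/g\ge n/4$, and $\psi(\rho)-(m-\rho)(n-\rho)=\rho(x-\rho)$, where
\[
x=m+n-4\sigma_0=\frac{(n-m)^2+\frac e4K(m+n)}{g}.
\]
The first expression gives $x\le m$. The second, with $n-m\le K$, gives $0\le x\le2nK/g$. Hence $\rho(x-\rho)\le x^2/4\le\sigma_0K/2$.

Now suppose that $g=4m$, so that $K\ge3m-n$. By the first inequality,
\[
\psi(\rho)-(m-\rho)(n-\rho)\le\rho(m-\rho)\le m^2/4 .
\]
Since $\sigma_0\ge3mn/(4K+4n)$, it suffices to show that $K(3n-2m)\ge2mn$. If $n\le2m$, this follows from
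\[
(3m-n)(3n-2m)-2mn=3(n-m)(2m-n)\ge0 .
\]
If $n\ge2m$, it follows from $K\ge n-m\ge m$ and $3n-2m\ge2n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:dual} and~\ref{lem:tangent}, it suffices to prove
\begin{equation}\label{eq:goal}
mKn-h(\cH)+\sum_{f=1}^r\kappa_f\ \ge\ \sum_{f=1}^r(g-4\rho_f)-O(rN^{5/6}).
\end{equation}
Order the terms so that $\rho_1\le\dots\le\rho_r$, and put $t=N^{5/6}$.

\emph{Step 1: gains.} We build a list of independent vectors of $\RR^K$, revealing each one together with its slice. Let $S$ denote the span of the current list. When a group of $k$ vectors is appended at cost at most $k(mn-\gamma)$, we credit each of them with the \emph{gain} $\gamma$. The final list can be completed to a basis by standard vectors, whose slices cost at most $mn$ each. Hence
\begin{equation}\label{eq:gain}
mKn-h(\cH)\ge\text{the sum of all gains}.
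\end{equation}
We use two kinds of vectors.
\begin{itemize}
\item A group of at least $t$ \emph{tangent vectors} from $L_f$ has gain $(m-\rho_f)n-E$ per vector, by Lemma~\ref{lem:tangent}. Here $E=O(N^{11/6})$ is fixed, and we take $E\ge4K$.
\item A group of at most four \emph{column vectors}, obtained from $b_f$ by Lemma~\ref{lem:column}, has gain $(m-\rho_f)(n-\rho_f)-4K$ per vector.
\end{itemize}
Choose a constant $c_1$ such that both gains are nonnegative when $\rho_f\le m-c_1t$. Let $1,\dots,r_0$ be the indices satisfying this inequality. Each remaining index has $g-4\rho_f\le4c_1t$, so it is covered by the error term of \eqref{eq:goal}.

\emph{Step 2: the procedure.} Every appended vector creates $\sigma$ tokens of its own kind. Start from the empty list, and for $f=1,\dots,r_0$ do the following.
\begin{enumerate}
\item[(a)] If $\dim(S+L_f)\ge\dim S+t$, append tangent vectors from $L_f$ so that the new span is $S+L_f$.
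\item[(b)] If no unused token exists, then $\sigma\dim S=f-1$. Since $B$ is spread, some $f'\le f$ has $b_{f'}\notin S_\HH$. In this case append the column vectors of $b_{f'}$.
\item[(c)] Give $f$ an unused token, choosing a tangent token if there is one.
\end{enumerate}
Call $f$ \emph{weak} if it receives a column token, and let $p$ be the number of weak indices.

The token of $f$ comes from some $L_{f'}$ or $b_{f'}$ with $f'\le f$, so $\rho_{f'}\le\rho_f$. By Lemma~\ref{lem:num}, the gain of its vector is at least $\psi(\rho_f)-E$ if $f$ is not weak. It is at least $\psi(\rho_f)-E-\sigma K/2$ if $f$ is weak. All gains are nonnegative, and each vector serves at most $\sigma$ indices. Since $\psi(\rho)/\sigma=g-4\rho+O(1)$, inequality \eqref{eq:gain} gives
\begin{equation}\label{eq:first}
mKn-h(\cH)\ge\sum_{f\le r_0}(g-4\rho_f)-\frac{pK}{2}-O(rN^{5/6}).
\end{equation}

\emph{Step 3: weak indices force large codimensions.} Let $f$ be weak, and consider the moment just before it receives its token. No tangent token is unused. At most $4\sigma$ column tokens are unused, because they are created only when no token is left. Thus
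\[
\sigma\dim S\le f-1+4\sigma .
\]
By (a), $\dim L_{f'}\le\dim S+t$ for every $f'\le f$. Consequently
\begin{equation}\label{eq:kappa}
\kappa_{f'}\ge\frac{\sigma K-f+1}{\sigma}-t-4\qquad(f'\le f).
\end{equation}

For $f'\le r_0$, let $z_{f'}$ count the integer intervals $[f',y]\subset[1,\sigma K]$ that contain a weak index. If some weak index is at least $f'$, and $f$ is the first one, then $z_{f'}=\sigma K-f+1$. Otherwise $z_{f'}=0$. In both cases $\kappa_{f'}\ge z_{f'}/\sigma-t-4$.

Each weak index is an endpoint of $\sigma K$ intervals in $[1,\sigma K]$, and an interval has at most two endpoints. Hence $\sum_{f'}z_{f'}\ge p\sigma K/2$, and
\begin{equation}\label{eq:secondsum}
\sum_{f=1}^r\kappa_f\ge\frac{pK}{2}-r(t+4).
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:secondsum} proves \eqref{eq:goal}.
\end{proof}

\section{Constructions from decompositions of zero}\label{sec:zero}

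The \emph{tangent space} of a decomposition is the image of the differential of $(A,B,C)\mapsto\llbracket A,B,C\rrbracket$ at its factors, using the variations allowed by the model. Suppose that a decomposition with $F$ terms represents zero. Two consequences follow.
\begin{enumerate}
\item[(Z1)] Every tangent vector is a limit of arrays with $F$ terms. Indeed, it is the limit of $\varepsilon^{-1}\llbracket A+\varepsilon\dot A,B+\varepsilon\dot B,C+\varepsilon\dot C\rrbracket$.
\item[(Z2)] If the tangent space is the whole ambient space, every array has a decomposition with $F$ terms. Indeed, the image of the map contains a neighborhood of zero and is invariant under scaling.
\end{enumerate}
The real case of this section is essentially known \cite{BM,Strassen}. We give the details because the quaternion cases need the precise form of the tangent spaces.

\subsection{Two real configurations}

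For real vectors $\alpha,\beta,\gamma$, let $T(\alpha,\beta,\gamma)$ be the space of all arrays $\dot\alpha\circ\beta\circ\gamma+\alpha\circ\dot\beta\circ\gamma+\alpha\circ\beta\circ\dot\gamma$ with real variations.

\begin{lemma}[After Strassen \cite{Strassen}]\label{lem:strassen}
For positive even $t_1,t_2,t_3$, the space $\RR^{t_1\times t_2\times t_3}$ is a sum of at most $t_1t_2t_3/(t_1+t_2+t_3-2)+\max_it_i$ spaces $T(\alpha,\beta,\gamma)$.
\end{lemma}

\begin{proof}
Assume $t_1\le t_2\le t_3$. Let $s$ be the least even integer with $s\ge2t_1t_2/(t_1+t_2+t_3-2)$. Then $s\le t_1$. Split $\RR^{t_3}$ into $t_3/2$ coordinate planes, and for each plane $\Pi$ take $s$ triples with $\gamma\in\Pi$. Their total number $st_3/2$ satisfies the stated bound.

Fix $\Pi$. Its own triples contribute their tangent spaces within $\RR^{t_1}\otimes\RR^{t_2}\otimes\Pi$, and each other triple contributes $\alpha\circ\beta\circ\Pi$. That these contributions fill this block is a Zariski open condition on the triples. It is enough to satisfy it for one plane at a time.

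Take the own triples to be $(\be_i,\be_i,\gamma_i)$ for $i\le s$, with the $\gamma_i$ pairwise independent. They give the whole fiber $\be_i\circ\be_j\circ\Pi$ for $i,j\le s$. They also give $\be_i\circ\be_j\circ\gamma_i$ and $\be_j\circ\be_i\circ\gamma_i$ for $i\le s<j$.

Group $1,\dots,s$ into pairs $\{i,i'\}$. For $j>s$, one other triple with $(\alpha,\beta)=(\be_i+\be_{i'},\be_j)$ completes the two fibers $(i,j)$ and $(i',j)$. The same holds with the first two modes exchanged. Each fiber with $i,j>s$ takes one more triple. The number of other triples needed is
\[
\frac s2(t_1+t_2-2s)+(t_1-s)(t_2-s)=t_1t_2-\frac s2(t_1+t_2)\le s\Big(\frac{t_3}2-1\Big),
\]
and the right side is the number available.
\end{proof}

\begin{lemma}\label{lem:gadget}
For $k\ge1$, there are at most $(k+1)^2$ triples $(x_l,y_l,z_l)$ of vectors in $\RR^k$ such that $\sum_lx_l\circ y_l\circ z_l=0$ and each of the families $(x_l\circ y_l)$, $(x_l\circ z_l)$, $(y_l\circ z_l)$ spans $\RR^{k\times k}$.
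\end{lemma}

\begin{proof}
The $k^2$ triples $(\be_i,\be_j,\be_{i+j})$, with indices modulo $k$, have the spanning properties. Their sum is the tensor of multiplication of polynomials modulo $X^k-1$. Evaluation and interpolation at $2k-1$ real points give a decomposition of this tensor with $2k-1$ terms. Append their negatives.
\end{proof}

\subsection{Quaternion configurations}

Recall that $R_u=uN_1N_2N_3/(uN_1+N_2+uN_3)$.

\begin{lemma}[Covering by tangent spaces]\label{lem:cover}
Let $\UU$ be $\RR$, $\im\HH$ or $\HH$, let $u=\dim\UU$, and let $1\le k\le2\sqrt N$ be an integer. There are $s_0$ Q-CPDs of zero, each with at most $u(k+1)^2$ terms, and subspaces $\cL_1,\dots,\cL_{s_0}$ of their respective tangent spaces, such that
\[
\sum_{p=1}^{s_0}\cL_p=\UU^{N_1\times N_2\times N_3},\qquad s_0\,u(k+1)^2\le\big(1+O(1/k)\big)R_u .
\]
For $\UU=\RR$, all factors and variations are real.
\end{lemma}

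\begin{proof}
Take the least even integers $t_i$ with $kt_1\ge N_1$, $ukt_2\ge N_2$ and $kt_3\ge N_3$. We work in the format $kt_1\times ukt_2\times kt_3$ and delete the extra indices at the end. Lemma~\ref{lem:strassen} gives triples $(\alpha_p,\beta_p,\gamma_p)$, $p\le s_0$, with
\[
s_0\le\big(1+O(k/N)\big)\frac{R_u}{uk^2}.
\]
Since $k/N\le4/k$, this implies the stated count.

Let $q_1,\dots,q_u$ be a basis of $\UU$. For each $p$, take the terms with factors
\[
q_\nu(\alpha_p\otimes x_l),\qquad \beta_p\otimes y_l\otimes\be_\nu,\qquad \gamma_p\otimes z_l,
\]
where $l$ runs over the triples of Lemma~\ref{lem:gadget} and $1\le\nu\le u$. For each $\nu$ these terms sum to zero. We claim that the tangent space contains
\[
\cL_p=\UU\otimes T(\alpha_p,\beta_p,\gamma_p)\otimes\RR^{k\times uk\times k}.
\]
Let $q\in\UU$. Vary the first factor by $q$ times a real vector. The matrices $(y_l\otimes\be_\nu)\circ z_l$ span $\RR^{uk\times k}$, so this gives the part of $\cL_p$ that comes from $\dot\alpha$. Varying the third factor by $q_\nu^{-1}q$ times a real vector gives, in the same way, the part that comes from $\dot\gamma$. Finally, the matrices $q_\nu\,x_l\circ z_l$ span $\UU^{k\times k}$ over $\RR$. Real variations of the central factor therefore give the part that comes from $\dot\beta$.

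By the choice of the triples $(\alpha_p,\beta_p,\gamma_p)$, the spaces $\cL_p$ sum to all $\UU$-valued arrays.
\end{proof}

\begin{proposition}[Upper bounds]\label{prop:upper}
Assume \eqref{eq:ratio}.
\begin{enumerate}
\item Every quaternion array satisfies $\rank\cT\le(1+O(N^{-1/2}))R_4$ and, for every order $\pi$, $\rank_\pi\cT\le(1+O(N^{-1/2}))R_1$.
\item Every pure array satisfies $\rank\cT\le(1+O(N^{-1/2}))\,3N_1N_2N_3/(N_1+N_2+3N_3)$.
\item For every $F\ge1$, the set $\cP\cap\overline{\cS_F}$ contains a linear space of dimension at least
\[
\min\Big\{3N_1N_2N_3,\ \big(1-O(F^{-1/4})\big)F\,(3N_1+N_2+3N_3)\Big\}.
\]
In particular, every pure array has border rank at most $(1+O(N^{-1/2}))R_3$.
\end{enumerate}
\end{proposition}

\begin{proof}
For parts 1 and 2, take $k=\lfloor\sqrt N\rfloor$ and add up the $s_0$ decompositions of Lemma~\ref{lem:cover}. With $\UU=\HH$, (Z2) gives the bound on $\rank\cT$. With $\UU=\RR$, the factors are real and their real variations span all real arrays. Quaternion variations of all three factors then span all quaternion arrays, in any order $\pi$. Now (Z2) gives the bound on $\rank_\pi\cT$.

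For part 2, regard a pure array as a real $N_1\times N_2\times3N_3$ array. Apply the case $\UU=\RR$ and (Z2) to the real model in this format. The resulting decomposition is a Q-CPD with $A,B$ real and $C$ pure.

For part 3 we may assume $F\le3N_1N_3$, since that many terms represent any pure array fiber by fiber. Take $\UU=\im\HH$, $k=\lfloor F^{1/4}\rfloor$ and $s=\min\{s_0,\lfloor F/(3(k+1)^2)\rfloor\}$. Order the $\cL_p$ greedily, so that each adds as much dimension as possible to its predecessors. The increments are nonincreasing, so the first $s$ spaces span a space of dimension at least $(s/s_0)\,3N_1N_2N_3$. This space lies in $\overline{\cS_F}$ by (Z1). The bound on $s_0$ gives the claim.
\end{proof}

\section{Rank and degeneracy of pure arrays}\label{sec:rank}

\subsection{Rank}

\begin{theorem}[Rank of almost every pure array]\label{thm:rank}
Assume \eqref{eq:ratio}. The following statements hold for almost every $\cT\in\cP$.
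\begin{enumerate}
\item If \eqref{eq:range} holds, then
\[
\rank\cT=\big(1+O(N^{-1/6})\big)\frac{4N_1N_2N_3}{4N_1+N_2+4N_3}.
\]
\item If $N_1=N_3$ and $N_2\ge8N_1$, then
\[
\rank\cT=\big(1+O(N^{-1/6})\big)\frac{3N_1^2N_2}{4N_1+N_2}.
\]
\item If each side is at most the sum of the other two, then for every order $\pi$,
\[
\rank_\pi\cT=\big(1+O(N^{-1/6})\big)\frac{N_1N_2N_3}{N_1+N_2+N_3}.
\]
\end{enumerate}
In cases 1 and 3, the same formula gives the maximal rank over all quaternion arrays of that size.
\end{theorem}

\begin{proof}
In the three cases, Theorem~\ref{thm:dim} bounds the dimension by $F(\mu+O(N^{5/6}))$, with $\mu$ equal to
\[
\tfrac34(4N_1+N_2+4N_3),\qquad 4N_1+N_2,\qquad 3(N_1+N_2+N_3),
\]
respectively. If this bound is less than $3N_1N_2N_3$, the pure arrays of rank at most $F$ form a null subset of $\cP$. This proves the lower bounds. The upper bounds, and the last statement, follow from parts 1 and 2 of Proposition~\ref{prop:upper}.
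\end{proof}

\begin{remark}
In cases 1 and 3, the factor matrices of an exact decomposition of almost every pure array have at least $(4-o(1))N_1N_2N_3$ real components, although the data have $3N_1N_2N_3$. In case 2 the optimal number of terms is reached, to leading order, by a real CPD of the array obtained by placing the three color channels side by side.
\end{remark}

\subsection{Nonexistence of best approximations}

The algorithms of \cite{FLMZ} address the problem
\begin{equation}\label{eq:ls}
\inf_{\mathcal X\in\cS_F}\|\cT-\mathcal X\|^2,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm.

\begin{theorem}[Degeneracy]\label{thm:deg}
Assume \eqref{eq:ratio} and the hypothesis of case 1 or case 2 of Theorem~\ref{thm:rank}. Let $R$ be the fraction displayed in that case. There are constants $c,F_0,N_0$, depending only on $\Lambda$, such that the following hold for $N\ge N_0$.
\begin{enumerate}
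\item If $F_0\le F\le(1-cN^{-1/6})R$, there is a linear space $\cL\subset\cP$ with $\dim\cL>\dim(\cP\cap\cS_F)$ such that, for almost every $\cT\in\cL$, the infimum \eqref{eq:ls} is zero and is not attained.
\item If $(1+cN^{-1/2})R_3\le F\le(1-cN^{-1/6})R$, one may take $\cL=\cP$. Thus almost every pure array has no best Q-CPD approximation with $F$ terms.
\end{enumerate}
For each such $\cT$ and along every minimizing sequence, the largest norm of a rank-one term tends to infinity.
\end{theorem}

\begin{proof}
Write $R=3N_1N_2N_3/\mu$, as in the previous proof. The difference $3N_1+N_2+3N_3-\mu$ equals $N_2/4$ in case 1 and $2N_1$ in case 2. In both cases it is at least $N/(4\Lambda)$.

For large $c,F_0,N_0$, the bound $F(\mu+O(N^{5/6}))$ of Theorem~\ref{thm:dim} is therefore smaller than both entries of the minimum in Proposition~\ref{prop:upper}(3). Let $\cL$ be the linear space given there. Then $\cL\subset\overline{\cS_F}$, while $\cL\cap\cS_F$ is a null subset of $\cL$. This proves part 1. Part 2 follows from the border rank bound in the same proposition.

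Finally, $\cS_1$ is closed: normalize the first two factors of a term, so that the norm of the third equals the norm of the term. If all terms stayed bounded along a subsequence of a minimizing sequence, a further subsequence would converge term by term. This would give $\cT\in\cS_F$.
\end{proof}

\begin{remark}
The ratio $R/R_3$ is at least $1+\delta$, with $\delta>0$ depending only on $\Lambda$. The interval in part 2 thus has length of order $N^2$. The ratio is $28/27$ for cubes and $7/6$ for the format $n\times8n\times n$.

The construction shows where a limit helps. Lemma~\ref{lem:cover} only needs $\UU$ to be a real vector space. The second-order terms discarded in (Z1) contain products $q\,q_\nu^{-1}q'$ of three pure quaternions, and such products can have a nonzero real part.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For large formats with comparable sides, under the conditions of Theorem~\ref{thm:rank}, we have determined the leading term of the rank of almost every pure quaternion array. For nearly cubic formats, neither the Q-CPD nor the models with three quaternion factors gain anything, to leading order, from the vanishing of the real part. Limits of Q-CPDs do gain a constant factor, which makes the approximation problem unsolvable for almost all pure data on a long interval of ranks.

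These statements are asymptotic, and they concern exact or arbitrarily accurate representation. They do not measure how well the models approximate natural images at a fixed error. The exact border rank of pure arrays remains open, as does the existence of a similar gap with three quaternion factors. So do the ranks in the formats not covered by Theorem~\ref{thm:rank} and at orders above three.

\appendix
\section{Proof of Lemma~\ref{lem:second}}

The idea is that the rows of the earlier blocks $U$ either span a small space, which makes the next $U$ cheap, or span a large one, which constrains the next $V$.

\begin{proof}
Reveal $P$ and $Q$, at cost $O(N^2)$. Let $P_1$ be the first $\rho$ rows of $P$ and $P_2$ the others. Split the columns of $Q$ into $Q_1,Q_2$ in the same way. Then
\[
U(x)=P_2X(x)Q_1,\qquad V(x)=P_1X(x)Q_2,\qquad P_2X(x)Q_2=0 .
\]
Put $\lambda=\lceil N^{2/3}\rceil$, and let $D_i$ be the span of $\be_1,\dots,\be_i$ in $\RR^k$. Let $\cE_i$ be the real span of $\Gamma(D_i,D_i)$, and put $\nu_i=\dim\cE_i-\dim\cE_{i-1}$. By hypothesis, $\sum_i\nu_i\le4K$.

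\emph{Step 1: approximate row spaces.} Say that a left subspace $G\subset\HH^{1\times\rho}$ \emph{absorbs} $x$ if the rows of $U(x)$ span at most $\lambda$ dimensions modulo $G$. Define
\[
\phi(i)=\min\big\{\dim G+\lambda(i-\dim J)\big\},
\]
where $J$ runs over the real subspaces of $D_i$ and $G$ absorbs every vector of $J$. Clearly $0\le\phi(i)\le\rho$. Intersecting $J$ with $D_{i-1}$ shows that $\phi$ is nondecreasing.

Split $1,\dots,k$ into runs on which $\lfloor\phi(i)/\lambda\rfloor$ is constant. There are $O(N^{1/3})$ runs. For each run, reveal a minimizing pair $(G,J)$ for its last index $l$. Together these pairs cost $O(N^{7/3})$.

Call an index $i$ of the run \emph{exceptional} if it is the first of the run, or if $J\cap D_i\subset D_{i-1}$. The latter happens for at most $l-\dim J\le\rho/\lambda$ indices. So there are $O(N^{2/3})$ exceptional indices in all.

We now reveal $X(\be_1),\dots,X(\be_k)$ in order. The exceptional indices cost at most $mn$ each, hence $O(N^{8/3})$ in total.

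\emph{Step 2: auxiliary data at a nonexceptional index $i$.} Let $(G,J)$ be the pair of its run, and put $\tau=\dim G$. Choose a known vector $x\in(J\cap D_i)\setminus D_{i-1}$. Since $X$ is known on $D_{i-1}$, it suffices to reveal $X(x)$.

Let $Z$ be a known $\rho\times(\rho-\tau)$ matrix whose columns form a basis of the right annihilator of $G$. Since $G$ absorbs $x$, the matrix $U(x)Z$ has rank at most $\lambda$. Reveal it, at cost $O(\lambda N)$.

The subspace $J'=\{y\in D_{i-1}:\Gamma(y,x)\in\cE_{i-1}\}$ has codimension at most $\nu_i$ in $D_{i-1}$. Start with $G'=0$. As long as some $y\in J'$ is not absorbed by $G'$, add the rows of $U(y)$ to $G'$. Each step raises $\dim G'$ by more than $\lambda$, so this selects at most $\rho/\lambda$ vectors $y$. At the end, $(G',J')$ is admissible in the definition of $\phi(i-1)$. Since $i-1$ lies in the same run as $l$,
\begin{equation}\label{eq:tau}
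\tau':=\dim G'\ \ge\ \phi(i-1)-\lambda\nu_i\ \ge\ \phi(l)-\lambda(1+\nu_i)\ \ge\ \tau-\lambda(1+\nu_i).
\end{equation}
Reveal the selected vectors $y$ and the matrices $\Gamma(y,x)$. These matrices lie in the known space $\cE_{i-1}$, of dimension at most $4K$, so the cost is $O(N^{4/3})$. The space $G'$ is now known. Let $Y$ be a known matrix whose rows form a basis of it.

\emph{Step 3: the columns of $X(x)$.} The matrix $[Q_1Z\ \ Q_2]$ has $n-\tau$ right independent columns. Complete them to a basis of $\HH^n$ by standard vectors indexed by a set $I_1$, with $|I_1|=\tau$. Enlarge $I_1$ to a set $I_2$, with $|I_2|=\rho$, whose standard vectors complete the columns of $Q_2$ to a basis. We reveal the real columns of $X(x)$ in three groups.

First reveal the columns in $I_1$, at cost at most $\tau m$. Since
\[
P_2X(x)\,[Q_1Z\ \ Q_2]=[U(x)Z\ \ 0]
\]
is known, all of $P_2X(x)$ is now known. In particular $U(x)$ is known. For each selected $y$,
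\[
U(y)V(x)=\Gamma(y,x)-U(x)V(y)
\]
is known as well, and therefore so is $YV(x)$.

Next reveal the columns in $I_2\setminus I_1$. Each has a known image under $P_2$, which has rank $m-\rho$. Each therefore costs at most $\rho$.

Finally, consider
\[
Y'=\begin{bmatrix}YP_1\\P_2\end{bmatrix},
\]
which has rank $\tau'+m-\rho$. The matrix $Y'X(x)$ is known on the columns of $Q_2$ and on the standard vectors indexed by $I_2$, so it is known entirely. Each of the remaining $n-\rho$ columns thus costs at most $\rho-\tau'$.

Using $m\le n$ and \eqref{eq:tau}, the total cost of the three groups is at most
\begin{align*}
\tau m+(\rho-\tau)\rho+(n-\rho)(\rho-\tau')
&=\rho n+\tau(m-\rho)-\tau'(n-\rho)\\
&\le\rho n+\lambda(1+\nu_i)n .
\end{align*}

\emph{Step 4: summation.} A nonexceptional index $i$ costs at most $\rho n+O\big((1+\nu_i)N^{5/3}\big)$. Since $k\le K$ and $\sum_i\nu_i\le4K$, adding all costs gives $h(X)\le k\rho n+O(N^{8/3})$.
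\end{proof}

\end{document}
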